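# Minimax Rates for Fused Estimation of Spatially Varying Coefficients in Point Process Intensities on Complex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study log-linear intensity models whose coefficients vary over a planar domain $D$ and have bounded total variation. The error bound of Yin and Sang (2021) for the graph fused lasso in this model rests on a curvature condition that keeps the number of coefficients bounded. We prove finite-sample bounds that allow this number to grow and need no mixing condition, together with matching minimax lower bounds. Suppose that the cumulants of the process are integrable up to an even order $q$ and that the total variation is of order $|D|^{1/2}$. The minimax mean integrated squared error is then of order $|D|^{-q(1-\nu)/\{2(q+1-\nu)\}}$. Here $\nu=0$ for short-range covariates, and $\nu\in(0,1)$ is the roughness exponent for Gaussian covariates whose range grows with the domain. A graph fused lasso attains this rate with no logarithmic loss. For Poisson processes the exact rate is $(\log|D|/|D|)^{(1-\nu)/2}$, and a tree penalty attains it.

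**Keywords:** Fused lasso, Intensity estimation, Minimax rate, Spatial point process, Varying coefficients.

## 1. Introduction

The effect of a covariate on crimes, accidents or plant occurrences often differs between parts of a study region. A natural model for the intensity of such events is $\rho(u)=\exp\{z(u)^T\beta(u)\}$, where the $p$ coefficient surfaces may jump across unknown boundaries. Recovering these surfaces from one point pattern is hard for two reasons. A random cluster of events can resemble a change in the coefficients. Also, a slowly varying covariate is locally almost collinear with the intercept.

Much is known about simpler problems. Penalized composite likelihoods with constant coefficients were analyzed by Choiruddin et al. (2018), and semiparametric intensities by Lin and Kang (2024). For a single surface in independent noise, total variation methods are minimax up to logarithms (Hütter and Rigollet, 2016; Sadhanala et al., 2016), as are dyadic trees (Chatterjee and Goswami, 2021). Zhang (2026) gives finer bounds for rectangular signals. Extensions cover densities on networks (Bassett and Sharpnack, 2019) and independent exponential family data on lattices (Sadhanala et al., 2022). In spatial regression, Datta and Stein (2025) showed that the roughness of a covariate governs whether a constant slope can be estimated under confounding; see also Huang (2026).

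The closest work is that of Yin and Sang (2021). They introduced the fused lasso for the varying coefficient intensity model on a graph with $M$ vertices. Their Theorem 1 states that
$$\|\hat\beta-\beta^0\|_2^2=O_{\mathbb P}\big(M^*|D|^{-1/2}\sqrt{\log Mp}\,\|H\beta^0\|_1\big),$$
where $H$ takes differences along edges and $M^*$ is defined through its pseudoinverse. They assume strong mixing and integrable cumulants up to order four. Their Assumption 5 further places $\hat\beta$ in a neighborhood of $\beta^0$ on which the scaled negative log-likelihood is uniformly strongly convex. For bounded covariates and intensities this forces $M$ to stay bounded (Remark 1). The theorem therefore leaves open how well a coefficient surface can be recovered.

We answer this question by giving upper and lower bounds of the same order. When the total variation is of order $|D|^{1/2}$, as it is for a fixed pattern of clusters on an expanding domain, the minimax rates include the following.

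| Covariates | Cumulants of order 2 | Cumulants up to order 4 | Poisson |
|---|---|---|---|
| Short range, or none | $\lvert D\rvert^{-1/3}$ | $\lvert D\rvert^{-2/5}$ | $(\log\lvert D\rvert/\lvert D\rvert)^{1/2}$ |
| Exponential covariance, range proportional to the diameter | $\lvert D\rvert^{-1/5}$ | $\lvert D\rvert^{-2/9}$ | $(\log\lvert D\rvert/\lvert D\rvert)^{1/4}$ |

The middle column corresponds to the cumulant assumption of Yin and Sang, and the second row to the covariates in their simulations. Thus the near $|D|^{-1/2}$ rate of image denoising is lost through dependence, and separately through long-range covariates. For long-range covariates we estimate the slopes first, leaving the intercept unpenalized on a finer grid. To our knowledge these are the first minimax rates for this model.

Section 2 fixes the setting. Section 3 presents the estimators and the results, and Section 4 discusses their limits. The proofs are in the Appendix.

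## 2. Preliminaries

### 2.1. Observation Domain

Let $D\subset\mathbb R^2$ be bounded and open. It may have holes or several components. A dyadic square is a set $2^j([i_1,i_1+1)\times[i_2,i_2+1))$ with $i_1,i_2,j\in\mathbb Z$. Fix two powers of two, $1\le h\le r$, and put
$$s=h/r.$$
A *quadrat* $Q$ is a dyadic square of side $r$ contained in $D$. We write $\tilde D$ for the union of the $M$ quadrats. Each quadrat splits into $s^{-2}$ dyadic *cells* $I$ of side $h$.

Let $f_R$ be the mean of $f$ over $R$. Let $\mathrm{TV}(f;R)$ be its total variation in the interior of $R$, summed over coordinates. On a square $R$ of side $t$, the Poincaré inequalities (Ambrosio et al., 2000, Chapter 3) give
$$\int_R|f-f_R|\le Ct\,\mathrm{TV}(f;R),\qquad \int_R|f-f_R|^2\le C\,\mathrm{TV}(f;R)^2. \tag{1}$$

### 2.2. Spatial Point Processes

Let $\mathbf X$ be a point process on $D$ with counts $N(\cdot)$ and intensity
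$$\rho(u)=\exp\{z(u)^T\beta^0(u)\}=\exp\{\alpha^0(u)+x(u)^T\gamma^0(u)\}. \tag{2}$$
The covariates $z=(1,x^T)^T\in\mathbb R^p$ are observed on $D$ and treated as fixed. We denote the factorial cumulant densities of $\mathbf X$ by $G_k$, with $G_1=\rho$. For a Cox process, they are the joint cumulants of the random intensity. Centered sums are written
$$\xi(f)=\sum_{u\in\mathbf X}f(u)-\int_Df\rho .$$

### 2.3. Composite Likelihoods

The Poisson composite log-likelihood on $\tilde D$ is
$$\ell(\beta)=\sum_{u\in\mathbf X\cap\tilde D}z(u)^T\beta(u)-\int_{\tilde D}e^{z^T\beta}.$$

Fix a constant $A\ge1$, and let $S_I=|I|^{-1}\int_I(x-x_I)(x-x_I)^T$. We call a cell $I$ *informative* if
$$\sup_{u,v\in I}|x(u)-x(v)|\le As\qquad\text{and}\qquad S_I\succeq A^{-1}s^2\,\mathrm{Id}.$$
This property depends only on the covariates. Give each informative cell its own intercept and maximize the likelihood of these cells over the intercepts. Up to a constant, the result is
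$$\ell_{\rm PR}(\gamma)=\sum_{I\text{ informative}}\Big\{\sum_{u\in\mathbf X\cap I}x(u)^T\gamma(u)-N(I)\log\int_Ie^{x^T\gamma}\Big\}.$$
This is the fixed effects device for Poisson regression of Hausman et al. (1984). Here it plays the role that local differencing plays in Datta and Stein (2025).

## 3. Methodology

### 3.1. Spatially Varying Coefficient Models

Let $\Theta_d$ be the set of functions $\tilde D\to[-B,B]^d$ that are constant on quadrats. Take any graph on the quadrats that joins all pairs sharing a side, and joins only pairs whose centers are within distance $Ar$. Examples are the grid graph and, once long edges are removed, Delaunay graphs and nearest neighbor graphs with at least four neighbors. Let $\mathbf H$ be its incidence matrix.

We use a fused lasso penalty or a tree penalty,
$$P_{\rm FL}(\theta)=r^2\sum_k\|\mathbf H\theta_k\|_1,\qquad P_{\rm TR}(\theta)=\mu s^{-2}\,\#(\theta).$$
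Here $\theta_k$ is the vector of quadrat values of the $k$-th coordinate. The integer $\#(\theta)$ is the smallest size of a partition of $\tilde D$ into dyadic squares on which $\theta$ is constant. Tree penalties go back to Donoho (1997) and, for Poisson data, to Kolaczyk and Nowak (2004).

Let $P$ be either penalty. When $s=1$ we use the *joint estimator*
$$\hat\beta\in\arg\min_{\beta\in\Theta_p}\{-\ell(\beta)+P(\beta)\}. \tag{3}$$
With $P_{\rm FL}$, this is the criterion of Yin and Sang on the quadrat graph, with $\lambda=r^2/|D|$ and a box constraint. As in their proof, integrals are evaluated exactly.

When $s<1$ we use the *two-step estimator* $\hat\beta=(\hat\alpha,\hat\gamma)$, where
$$\hat\gamma\in\arg\min_{\gamma\in\Theta_{p-1}}\{-s^{-2}\ell_{\rm PR}(\gamma)+P(\gamma)\},\qquad
\hat\alpha\in\arg\min_{\alpha\in\Theta_1}\{-\ell(\alpha,\hat\gamma)+P(\alpha)\}. \tag{4}$$
Any measurable minimizer may be used, and we set $\hat\beta=0$ on $D\setminus\tilde D$.

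### 3.2. Computation

Each loss in (3) and (4) is a sum of smooth convex functions, one per quadrat. With $P_{\rm FL}$ the problems are convex, and proximal gradient methods apply. With $P_{\rm TR}$ the exact minimizer is found from the quadrats upward, by comparing the best constant fit on each dyadic square with the optimal fits on its four children. This takes at most $4M/3$ convex minimizations, each of dimension at most $p$.

### 3.3. Theoretical analysis

We use the following notation.

- $\mathrm{MISE}(\hat\beta)=|D|^{-1}E\int_D|\hat\beta-\beta^0|^2$.
- $\tau=Vr/|D|=Vh/(s|D|)$, with $V$ as in Assumption 1, and $L=\log(e+1/\tau)$.
- Positive constants $c,C,c_0,C_0$ depend only on $p,q,A,B,K$. For the tree estimator, $C$ may also depend on $\mu$.

**Assumption 1.** For all $t>0$, $|\{u\in D:d(u,D^c)\le t\}|\le Vt$. Moreover $|x|\le A$, $\beta^0$ takes values in $[-B,B]^p$, and $\mathrm{TV}(\beta^0;D)\le V$.

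Thus $V$ bounds both the length of the boundary and the variation of the coefficients.

**Assumption 2($q$).** For an even integer $q\ge2$,
$$\sup_{u_1}\int_{D^{k-1}}|G_k(u_1,\dots,u_k)|\,du_2\cdots du_k\le K,\qquad k=2,\dots,q.$$
For $q=\infty$, we require instead that $Ee^{\xi(f)}\le\exp(K\int f^2)$ whenever $\sup|f|\le1/K$.

The case $q=4$ is the cumulant condition of Yin and Sang. Poisson processes satisfy the case $q=\infty$ with $K=\max(1,\sup\rho)$.

**Assumption 3.** Apart from quadrats of total area at most $Vr$, informative cells cover at least a fraction $1/A$ of each quadrat.

**Assumption 4.** There is a function $\tilde x$ with $\sup_D|x_1-\tilde x|\le As$ and $\mathrm{TV}(\tilde x;D)\le A|D|/r$.

Both assumptions say that the covariates change by about $s$ over distance $h$. Assumption 3 is used only for upper bounds, and Assumption 4 only for lower bounds. When $p=1$ we take $s=1$ and call every cell informative, and both assumptions are void.

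**Theorem 1.** *Under Assumptions 1, 2($q$) and 3, the following hold.*

*(a) If $q<\infty$ and $P=P_{\rm FL}$, then*
$$\mathrm{MISE}(\hat\beta)\le C(\tau+h^{-q}).$$

*(b) If $q=\infty$, $P=P_{\rm FL}$ and $h\ge C_0L$, then $\mathrm{MISE}(\hat\beta)\le C\tau$.*

*(c) If $q=\infty$, $P=P_{\rm TR}$, $\mu\ge C_0$ and $h\ge C_0\sqrt L$, then $\mathrm{MISE}(\hat\beta)\le C\tau$.*

The proof is in Appendix A1.

Now fix $D$ and $x$. For $q<\infty$, let $\mathcal M_q=\inf_{\tilde\beta}\sup\mathrm{MISE}(\tilde\beta)$. The infimum is over all estimators. The supremum is over all $\beta^0$ allowed by Assumption 1 and all processes with intensity (2) that satisfy Assumption 2($q$). Define $\mathcal M_\infty$ in the same way over Poisson processes.

Let $\alpha_{\rm mix}(a;k)$ be the supremum of the strong mixing coefficient between the restrictions of $\mathbf X$ to two sets of area at most $a$ and distance at least $k$.

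**Theorem 2.** *Let $D$ and $x$ satisfy Assumptions 1 and 4.*

*(a) If $q<\infty$ and $\tau\le c_0h^{-q}$, then $\mathcal M_q\ge c\tau$.*

*(b) If $\tau\le c_0e^{-h^2}$, then $\mathcal M_\infty\ge c\tau$.*

*(c) If $\tau\le c_0(hr^\zeta)^{-q}$ for some $\zeta\ge0$, then (a) remains true over the processes that also have bounded second-order intensity and $\alpha_{\rm mix}(a;k)\le2^{1+\zeta}ak^{-2-2\zeta}$.*

The proof is in Appendix A2. Balancing $h$ in the two theorems gives exact rates. Let $D=nD_1$ for a bounded Lipschitz domain $D_1$. Let $V=vn$, with $v$ fixed and large enough for the boundary condition in Assumption 1. We consider two designs.

- *Short range* ($\nu=0$). Either $p=1$, or $x$ is uniformly bounded and $S_R$ is uniformly positive definite over the dyadic squares $R\subset D$ of some fixed side.
- *Long range* ($0<\nu<1$). Here $x(u)=Z(u/n)$. The coordinates of $Z$ are independent centered continuous Gaussian fields with covariance $\exp\{-(|u-u'|/\phi)^{2\nu}\}$. All risks are conditional on $Z$.

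**Corollary 1.** *In both designs, as $n\to\infty$,*
$$\mathcal M_q\asymp|D|^{-\frac{q(1-\nu)}{2(q+1-\nu)}}\quad(q=2,4,\dots),\qquad
\mathcal M_\infty\asymp\Big(\frac{\log|D|}{|D|}\Big)^{\frac{1-\nu}2}.$$
*The fused lasso attains the first rate, and attains the second within a factor $(\log|D|)^{(1-\nu)/2}$. The tree penalty attains the second rate. In the long-range design, for every $\varepsilon>0$ and each large $n$, these bounds hold with probability at least $1-\varepsilon$ over $Z$, with constants that depend on $\varepsilon$ but not on $n$.*

The proof is in Appendix A3. Yin and Sang also assume a mixing bound of order $ak^{-\epsilon}$ for some unspecified $\epsilon>2$. Appendix A3 shows that adding this assumption cannot give a better exponent valid for all $\epsilon>2$.

**Remark 1.** Suppose the coefficients are constant on $M$ regions, and $z$ and $\rho$ are bounded. The Hessian of $-\ell/|D|$ at $\beta^0$ has size $Mp$ and trace $|D|^{-1}\int|z|^2\rho\le C$. Its smallest eigenvalue is therefore at most $C/(Mp)$. The strong convexity used in the proof of Yin and Sang thus requires $Mp=O(1)$.

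In that case, strong convexity and the definition of $\hat\beta$ give $\|\hat\beta-\beta^0\|_2\le C(\|\nabla\ell(\beta^0)\|_2/|D|+\lambda)$. Assumption 2(2) gives $E\|\nabla\ell(\beta^0)\|_2^2\le C|D|$. So in the setting of their theorem the squared error has the classical order $O_{\mathbb P}(|D|^{-1}+\lambda^2)$. In Corollary 1, by contrast, $M$ grows as a power of $|D|$.

## 4. Conclusion

We have determined the minimax rate for coefficient surfaces of bounded variation in a log-linear intensity on a planar domain. The rate depends on the number of integrable cumulants and on the local variation of the covariates.

Several questions remain. Our estimators use fixed quadrats and a known bound $B$, so graphs built on the observed points are not covered. The best $h$ depends on $q$ and on the order of $V$, and we have not studied a data-driven choice. The least favorable intercept depends on the covariates, so smaller coefficient classes may admit faster rates. We have also not determined the rate for a specified mixing exponent, or on linear networks.

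## Appendix

## A1. Proof of Theorem 1

We first prove four lemmas. Let $\|\cdot\|$ be the norm of $L^2(\tilde D)$. Let $\bar\beta=(\bar\alpha,\bar\gamma)$ equal $\beta^0_Q$ on each quadrat $Q$. The maximal dyadic squares contained in $\tilde D$ are called *roots*; they partition $\tilde D$. Put
$$\Omega=Vr+|D|h^{-q}\ \text{ in case (a)},\qquad \Omega=Vr\ \text{ in cases (b) and (c)}.$$
We often use $s^{-1}\le r$ and $e^{-L}\le\tau$.

**Lemma 1.** *Let $|f|\le b1_R$, where $R\subset D$ and $|R|\ge1$. Then $E\xi(f)^2\le Cb^2|R|$. If $q<\infty$, then also $E|\xi(f)|^q\le Cb^q|R|^{q/2}$.*

*Proof.* The $k$-th cumulant of $\sum_{u\in\mathbf X}f(u)$ is the sum, over partitions $\{J_1,\dots,J_j\}$ of $\{1,\dots,k\}$, of
$$\int\prod_{i=1}^jf(u_i)^{|J_i|}\,G_j(u_1,\dots,u_j)\,du_1\cdots du_j .$$
For $k\le q<\infty$ its absolute value is at most $Cb^k|R|$. A central moment of order $k$ is a sum of products of at most $k/2$ cumulants, which gives both bounds. For $q=\infty$, apply Assumption 2 to $tf$ and let $t\to0$ to get $E\xi(f)^2\le2K\int f^2$. ∎

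**Lemma 2.** *We have $|D\setminus\tilde D|\le2Vr$, and there are at most $6V/r$ roots. Moreover*
$$\int_{\tilde D}|\beta^0-\bar\beta|+\|\beta^0-\bar\beta\|^2+P_{\rm FL}(\bar\beta)\le CVr.$$

*Proof.* Points of $D\setminus\tilde D$ are within $2r$ of $D^c$. A root of side $t$ has a parent that meets $D^c$, so it lies within $3t$ of $D^c$. There are therefore at most $3V/t$ roots of side $t$, and we sum over $t=r,2r,4r,\dots$.

The first two terms in the display are bounded using (1) and the boundedness of $\beta^0$. For the third, let $Q^+$ be the square of side $(2A+2)r$ concentric with $Q$. It contains $Q$ and its boundedly many neighbors. If $Q^+\subset D$, then by (1) the edges at $Q$ contribute at most $Cr\,\mathrm{TV}(\beta^0;Q^+)$, and the squares $Q^+$ have bounded overlap. The other quadrats lie within $Cr$ of $D^c$. There are at most $CV/r$ of them, and each contributes at most $Cr^2$. ∎

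If $\tilde D$ is empty, the theorem follows from $|D|\le2Vr$, so assume that it is not. Let $(U,\bar\theta)$ denote one of the three pairs
$$(-\ell,\ \bar\beta)\ \text{ with }s=1,\qquad(-s^{-2}\ell_{\rm PR},\ \bar\gamma),\qquad(-\ell(\cdot,\hat\gamma),\ \bar\alpha).$$
Let $\Theta$ be the corresponding parameter set and $\theta^0$ the corresponding part of $\beta^0$.

**Lemma 3.** *For the third pair, suppose that $E\|\hat\gamma-\gamma^0\|^2\le C\Omega$. For each pair there are a nonrandom function $w$ with $|w|\le C/s$, a constant $\kappa>0$, and a random variable $\Gamma\ge0$ with $E\Gamma\le C\Omega$, such that*
$$\mathcal R(\theta)=U(\theta)-U(\bar\theta)+\xi\{w^T(\theta-\bar\theta)\}$$
*satisfies*
$$\mathcal R(\theta)\ge4\kappa\|\theta-\bar\theta\|^2-\Gamma\quad\text{for all }\theta\in\Theta, \tag{A1}$$
$$E\mathcal R(\theta)\le C(\|\theta-\bar\theta\|^2+\Omega)\quad\text{for nonrandom }\theta\in\Theta. \tag{A2}$$
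*The constant $\kappa$ and the constant in the bound on $w$ depend only on $p,A,B$.*

*Proof.* Write $U=\sum_QU_Q(\theta_Q)$ and $\Delta=\theta-\bar\theta$. Given $w$, define $b_Q$ by $-\nabla U_Q(\bar\theta_Q)=\xi(w1_Q)+b_Q$. Taylor's theorem gives intermediate points $\theta'_Q$ with
$$\mathcal R(\theta)=\sum_Q\big\{\tfrac12\Delta_Q^T\nabla^2U_Q(\theta'_Q)\Delta_Q-b_Q^T\Delta_Q\big\}.$$
Each $U_Q$ is convex and $\Delta$ is bounded. Hence (A1) and (A2) follow from three properties, in which the Hessian bounds are uniform over the parameter cube:

1. $\nabla^2U_Q\succeq cr^2\mathrm{Id}$, except on quadrats of expected total area at most $C\Omega$.
2. $E\sup\|\nabla^2U_Q\|_{\rm op}\le Cr^2$.
3. $\sum_Q|b_Q|\le CVr$.

*First pair.* Take $w=z$. Then $b_Q=\int_Qz(\rho-e^{z^T\bar\beta})$, and property 3 follows from Lemma 2. The Hessian is $\int_Qzz^Te^{z^T\theta}$, which gives property 2. Since $s=1$, cells and quadrats coincide. On an informative quadrat,
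$$|Q|^{-1}\int_Q(a_0+a^Tx)^2=(a_0+a^Tx_Q)^2+a^TS_Qa\ge c(a_0^2+|a|^2).$$
With Assumption 3 this gives property 1.

*Second pair.* Let $I\subset Q$ be informative. Let $m_I(\gamma)$ and $\Sigma_I(\gamma)$ be the mean and covariance of $x$ under the density on $I$ proportional to $e^{x^T\gamma}$. This density is within constant factors of the uniform one, so $cs^2\mathrm{Id}\preceq\Sigma_I(\gamma)\preceq Cs^2\mathrm{Id}$. Let $Q^*$ be the union of the informative cells in $Q$. Then
$$cN(Q^*)\,\mathrm{Id}\preceq\nabla^2U_Q=s^{-2}\sum_{I\subset Q^*}N(I)\Sigma_I\preceq CN(Q^*)\,\mathrm{Id},$$
which gives property 2.

If $|Q^*|\ge r^2/A$, then $EN(Q^*)\ge cr^2$. For $q<\infty$, Lemma 1 shows that $N(Q^*)<EN(Q^*)/2$ has probability at most $Cr^{-q}\le Ch^{-q}$. For $q=\infty$, a Chernoff bound gives $e^{-cr^2}$, which is at most $\tau$ when $C_0$ is large. With Assumption 3 this proves property 1.

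Take $w=s^{-2}\{x-m_I(\gamma^0_Q)\}$ on informative cells $I\subset Q$, and $w=0$ elsewhere. Then $|w|\le A/s$ and $b_Q=\int_Qw\rho$. On each such cell define
$$\tilde\rho=\exp\{\alpha^0_I+x_I^T(\gamma^0_I-\gamma^0_Q)+x^T\gamma^0_Q\}.$$
Since $\tilde\rho$ is proportional to $e^{x^T\gamma^0_Q}$ on $I$, we have $\int_Iw\tilde\rho=0$. Also
$$\log\rho-\log\tilde\rho=z^T(\beta^0-\beta^0_I)+(x-x_I)^T(\gamma^0_I-\gamma^0_Q).$$
By (1) on cells, the absolute value of the first term integrates to at most $CVh$ over all informative cells. By Jensen's inequality and Lemma 2, that of the second integrates to at most $As\int_{\tilde D}|\gamma^0-\bar\gamma|\le CsVr=CVh$. Both logarithms are bounded, so $\sum_Q|b_Q|\le CVh/s=CVr$.

*Third pair.* Take $w=1$. The second derivative $\int_Qe^{\alpha+x^T\hat\gamma}$ always lies between $cr^2$ and $Cr^2$. Here $b_Q=\int_Q(\rho-e^{\bar\alpha+x^T\hat\gamma})$. In place of property 3 we use
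$$\Big|\sum_Qb_Q\Delta_Q\Big|\le C\big(\|\alpha^0-\bar\alpha\|+\|\hat\gamma-\gamma^0\|\big)\|\Delta\|.$$
The factor in parentheses has second moment at most $C\Omega$. Young's inequality now gives (A1) and (A2). ∎

The next lemma controls the noise. Part (a) uses the relation between Haar coefficients and total variation (see Cohen et al., 1999). Part (b) applies the pseudoinverse argument of Wang et al. (2016) and Hütter and Rigollet (2016) on blocks.

**Lemma 4.** *With $w$ and $\kappa$ as in Lemma 3, let*
$$\Xi=\sup_\Delta\{\xi(w^T\Delta)-\kappa\|\Delta\|^2-P(\Delta)\},$$
*where $\Delta$ is constant on quadrats and has entries in $[-2B,2B]$. In each case of Theorem 1, $E\Xi\le C\Omega$.*

*Proof.* The penalty $P_{\rm FL}$ is additive over coordinates, and $\#(\Delta)\ge p^{-1}\sum_k\#(\Delta_k)$. After replacing $\mu$ by $\mu/p$, we may take $\Delta$ scalar.

*(a)* Use the orthonormal Haar basis of the functions constant on quadrats. It consists of $|R|^{-1/2}1_R$ for each root $R$, and three wavelets of level $j$ for each dyadic square $R\subset\tilde D$ of side $2^jr$, $j\ge1$. Every basis function has $|\varphi|=|R|^{-1/2}1_R$, so Lemma 1 gives $E|\xi(w\varphi)|^q\le Cs^{-q}$.

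By (1), a wavelet on $R$ satisfies $|\langle\Delta,\varphi\rangle|\le C\,\mathrm{TV}(\Delta;R)$. The graph contains all pairs sharing a side, so
$$\sum_{\varphi\text{ of level }j}|\langle\Delta,\varphi\rangle|\le C_1r\|\mathbf H\Delta\|_1.$$
Put $t_\varphi=r/(2C_1j^2)$ at level $j$, and $t_\varphi=0$ for the root indicators. Then $\sum_\varphi t_\varphi|\langle\Delta,\varphi\rangle|\le P_{\rm FL}(\Delta)$. Maximizing over each coefficient separately gives
$$\Xi\le(4\kappa)^{-1}\sum_\varphi(|\xi(w\varphi)|-t_\varphi)_+^2 .$$
The roots contribute at most $Cs^{-2}V/r\le CVr$ in expectation. Since $(|y|-t)_+^2\le|y|^qt^{2-q}$, the wavelets contribute at most
$$C\sum_{j\ge1}\frac{|D|}{4^jr^2}\,s^{-q}\Big(\frac r{j^2}\Big)^{2-q}\le C|D|(sr)^{-q}=C|D|h^{-q}.$$

*(b)* Cut every root of side larger than $2^{\lceil L\rceil}r$ into dyadic squares of that side. Together with the remaining roots, this gives at most $6V/r+4^{-L}|D|/r^2\le7V/r$ blocks.

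Let $\mathbf H_R$ be the incidence matrix of the grid graph on a block $R$. View the columns of its pseudoinverse as step functions $\psi_e$ supported on $R$. On $R$ we have $\Delta=\Delta_R+\sum_e(\mathbf H_R\Delta)_e\psi_e$. Since $\sum_R|R|\Delta_R^2\le\|\Delta\|^2$,
$$\Xi\le\sum_R\frac{\xi(w1_R)^2}{4\kappa|R|}+4B\sum_e(|\xi(w\psi_e)|-r^2)_+ .$$
The first sum has expectation at most $Cs^{-2}V/r\le CVr$.

For a square grid with $m$ vertices, the columns of this pseudoinverse have Euclidean norm at most $C\sqrt{\log m}$ (Hütter and Rigollet, 2016, Proposition 4). Hence $\sup|w\psi_e|\le C\sqrt L/s$ and $\int(w\psi_e)^2\le Cr^2L/s^2$. Let $\eta=cs^2/L$ with $c$ small. Assumption 2($\infty$) and $y_+\le e^{\eta y}/\eta$ give
$$E(|\xi(w\psi_e)|-r^2)_+\le2\eta^{-1}e^{-\eta r^2/2}.$$
For large $C_0$ we have $\eta r^2=ch^2/L\ge2L$, so the right side is at most $r^2\tau$. There are at most $2|D|/r^2$ grid edges, and $|D|\tau=Vr$.

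*(c)* Fix a partition $T$ of $\tilde D$ into $k$ dyadic squares of side at least $r$. Let $\Xi_T$ be the supremum of $\xi(w\Delta)-\kappa\|\Delta\|^2$ over admissible $\Delta$ constant on these squares. In this supremum we may assume that $\Delta_R\,\xi(w1_R)\ge0$ for each $R\in T$.

Round each $\Delta_R$ away from zero to a multiple of $s^{-1}|R|^{-1/2}\le1$. The rounded function $\Delta'$ satisfies
$$|\Delta'|\le2B+1,\qquad \xi(w\Delta')\ge\xi(w\Delta),\qquad \|\Delta'\|^2\le2\|\Delta\|^2+2ks^{-2}.$$
Let $\eta=cs^2$ with $c$ small. Summing over the possible $\Delta'$ and using Assumption 2($\infty$), we get
$$Ee^{\eta\Xi_T}\le e^{c\kappa k}\sum_{\Delta'}Ee^{\eta\xi(w\Delta')-\eta\kappa\|\Delta'\|^2/2}\le e^{c\kappa k}\Big(\sum_{j\in\mathbb Z}e^{-c\kappa j^2/4}\Big)^k\le e^{C_2k},$$
where $C_2$ does not depend on $\mu$.

A partition of size $k$ is specified by at most $2k$ successive decisions to split or stop, starting from the roots. So there are at most $4^k$ such partitions. For large $\mu$,
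$$Ee^{\eta\Xi}\le\sum_{k\ge1}4^ke^{(C_2-c\mu)k}\le1,$$
and Jensen's inequality gives $E\Xi\le0$. ∎

**Proof of Theorem 1.** We first find a nonrandom $\theta^*\in\Theta$ with
$$\|\theta^*-\bar\theta\|^2+P(\theta^*)\le CVr. \tag{A3}$$
For $P_{\rm FL}$, take $\theta^*=\bar\theta$ and use Lemma 2.

For $P_{\rm TR}$ we split according to total variation, as in Chatterjee and Goswami (2021). Starting from the roots, split $R$ whenever its side exceeds $r$ and $\mathrm{TV}(\theta^0;R)>r$. Put $\theta^*=\theta^0_R$ on each final square $R$.

On final squares of side $r$ we have $\theta^*=\bar\theta$. On the others, Jensen's inequality and (1) give $\int_R|\theta^*-\bar\theta|^2\le Cr\,\mathrm{TV}(\theta^0;R)$. The number of squares of side $2^jr$ that are split is at most
$$\min\{V/r,\ |D|/(4^jr^2)\}=(V/r)\min(1,4^{-j}/\tau).$$
Hence $\#(\theta^*)\le CLV/r$ and $P_{\rm TR}(\theta^*)\le CVrL/h^2\le CVr$. This proves (A3).

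Let $\hat\theta$ minimize $U+P$. Both penalties satisfy $P(\hat\theta-\theta^*)\le P(\hat\theta)+P(\theta^*)$. For $P_{\rm TR}$, this holds because each square in the common refinement of two dyadic partitions belongs to one of them. Therefore
$$\begin{aligned}
\mathcal R(\hat\theta)&\le\mathcal R(\theta^*)+\xi\{w^T(\hat\theta-\theta^*)\}+P(\theta^*)-P(\hat\theta)\\
&\le\mathcal R(\theta^*)+2P(\theta^*)+\Xi+\kappa\|\hat\theta-\theta^*\|^2 .
\end{aligned}$$
Combining this with (A1) yields
$$2\kappa\|\hat\theta-\bar\theta\|^2\le\Gamma+\mathcal R(\theta^*)+2P(\theta^*)+\Xi+2\kappa\|\theta^*-\bar\theta\|^2 .$$
By (A2), (A3) and Lemmas 2 and 4, $E\|\hat\theta-\theta^0\|^2\le C\Omega$.

For the estimator (3), apply this to the first pair. For (4), apply it to the second pair and then to the third, whose hypothesis in Lemma 3 is then verified. The set $D\setminus\tilde D$ adds at most $CVr$. Dividing by $|D|$ completes the proof. ∎

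## A2. Proof of Theorem 2

We change a slope on a few quadrats and let the intercept absorb most of the change. For $q<\infty$, rare random fluctuations on the other quadrats imitate what is left. The use of a rare atom is familiar from lower bounds for heavy-tailed means (Devroye et al., 2016).

*Step 1: the coefficients.* Take $c_0\le1/8$. Every point of $D$ is within $|D|^{1/2}$ of $D^c$, so Assumption 1 gives $V^2\ge|D|$. Hence $V/r\ge1/\tau\ge8$. By Lemma 2, $Mr^2\ge|D|/2$. By Assumption 4 and Markov's inequality, at least $|D|/(4r^2)$ quadrats satisfy $\mathrm{TV}(\tilde x;Q)\le4Ar$.

From these quadrats form $J$ disjoint groups of size $m$, where
$$m=\lceil1/\tau\rceil,\qquad J=\lfloor|D|/(4r^2m)\rfloor\in[V/(16r),\,V/(4r)].$$
Choose one *active* quadrat in each group, independently and uniformly. On the active quadrats put
$$\gamma^0_1=\delta,\qquad \alpha^0=-\delta\tilde x,$$
where $\delta>0$ is a small constant. Set all other coefficient values to zero. Since $|\tilde x|\le2A$, we have $\mathrm{TV}(\beta^0;D)\le CJ\delta r\le C\delta V$. So Assumption 1 holds for small $\delta$.

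Let $g=e^{\delta(x_1-\tilde x)}-1$. Then $|g|\le\delta's$ with $\delta'=2A\delta$, and we take $\delta'^2\le\min(1,K)$. The intensity is $1+g$ on active quadrats and $1$ elsewhere. If $p=1$, use instead $\alpha^0=\delta$ and $g=e^\delta-1$, and read $\alpha$ for $\gamma_1$ below.

*Step 2: the processes.* For (b), let $\mathbf X$ be Poisson. Part (a) follows from (c) with $\zeta=0$, so consider (c) and put $y=hr^\zeta\ge1$.

Let $t_0,\dots,t_q$ and $\omega_0,\dots,\omega_q>0$ be the nodes and weights of the Gauss–Hermite rule for $N(0,1)$. This rule is exact for polynomials of degree at most $2q+1$. Let $l_0,\dots,l_q$ be the Lagrange polynomials of the nodes. Since $|l_j(y)|\le Cy^q$, there is $c_q>0$ such that, with $\varpi=c_qy^{-q}$, all the numbers $\omega_j-\varpi l_j(y)$ are nonnegative.

Place these masses at the nodes $t_j$, and a further mass $\varpi$ at $y$. For every polynomial $f$ of degree at most $q$ we have $\sum_jl_j(y)f(t_j)=f(y)$. The resulting measure is therefore a probability law with the same first $q$ moments as $N(0,1)$. Let $W$ be a draw from this law divided by $y$. Then
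$$|W|\le C,\qquad EW=0,\qquad\operatorname{Var}W=y^{-2},\qquad\mathbb P(W=1)\ge\varpi,$$
and the cumulants of $W$ of orders $3,\dots,q$ vanish.

Let $\mathbf X$ be the Cox process driven by $\Lambda=1+W_Qg$ on each inactive quadrat $Q$ of the groups, and by $\Lambda=\rho$ elsewhere. The $W_Q$ are independent copies of $W$. For small $\delta$ the field $\Lambda$ is positive and bounded, and $E\Lambda=\rho$. We have $G_k=0$ for $3\le k\le q$, and
$$\int|G_2(u,u')|\,du'\le y^{-2}(\delta's)^2r^2\le K.$$
So Assumption 2($q$) holds, and the second-order intensity is bounded.

*Step 3: mixing.* Let $F_1,F_2$ be events determined by $\mathbf X$ on sets $E_1,E_2$ of area at most $a$ and distance at least $k>0$. If $k>\sqrt2r$, they are independent. In general they are independent given $\Lambda$, so their covariance equals that of $\mathbb P(F_1\mid\Lambda)$ and $\mathbb P(F_2\mid\Lambda)$.

By the Hellinger bound, the squared total variation distance between Poisson laws with intensities $\Lambda$ and $\rho$ on $E_i$ is at most $\int_{E_i}(\sqrt\Lambda-\sqrt\rho)^2$. Thus
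$$\operatorname{Var}\mathbb P(F_i\mid\Lambda)\le E\int_{E_i}(\sqrt\Lambda-\sqrt\rho)^2\le as^2y^{-2}=ar^{-2-2\zeta}.$$
The Cauchy–Schwarz inequality gives the stated bound on $\alpha_{\rm mix}$ for $k\le\sqrt2r$.

*Step 4: testing.* Fix a group. Let $\mathbb P_{1i}$ and $\mathbb P_{0i}$ be the laws of the pattern on its $i$-th quadrat when that quadrat is active and inactive. Put $Y_i=d\mathbb P_{1i}/d\mathbb P_{0i}$, and let $E_0$ denote expectation under $\bigotimes_i\mathbb P_{0i}$.

In the Cox construction $\mathbb P_{0i}\ge\varpi\mathbb P_{1i}$, so $E_0Y_i^2\le1/\varpi$. In the Poisson construction $E_0Y_i^2=\exp\int_{Q_i}g^2\le e^{h^2}$. In both cases the condition on $\tau$ gives $E_0Y_i^2\le m/4$ for small $c_0$.

The data outside the group are independent of its active index and its data. Any rule therefore identifies the active quadrat with probability at most
$$m^{-1}E_0\max_iY_i\le m^{-1}\Big(\sum_iE_0Y_i^2\Big)^{1/2}\le\tfrac12 .$$

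Given an estimator $\tilde\gamma_1$, select the $i$ for which $\delta1_{Q_i}$ is closest to it in $L^2$ on the group. Distinct candidates have squared distance $2\delta^2r^2$. A wrong selection thus forces squared error at least $\delta^2r^2/2$ on the group. Summing over groups, the Bayes risk is at least
$$\frac{J\delta^2r^2}{4|D|}\ge\frac{\delta^2\tau}{64}.\qquad∎$$

## A3. Proof of Corollary 1

**Lemma 5.** *Consider the long-range design. Let $1\le h\le\sqrt n$, and choose $r$ so that $(h/n)^\nu/2<s\le(h/n)^\nu$. For every $\varepsilon>0$ there is a constant $A$, independent of $n$ and $h$, such that for large $n$ the bound $|x|\le A$ and Assumptions 3 and 4 hold with probability at least $1-\varepsilon$.*

*Proof.* Constants here may depend on $\nu,\phi,p$ and $D_1$. The field $Z$ is almost surely bounded on $D_1$, which gives the bound on $x$.

*Assumption 3.* For a cell $I$ with lower left corner $u_I$, put
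$$Z_I(t)=(h/n)^{-\nu}\{x(u_I+ht)-x(u_I)\},\qquad t\in[0,1]^2 .$$
These fields have a common law. As $h/n\to0$, it converges in the space of continuous functions to the law of $p-1$ independent fractional Brownian fields, up to scale. Indeed, the covariances converge, and the Gaussian increment bound $E|Z_I(t)-Z_I(t')|^2\le C|t-t'|^{2\nu}$ gives tightness.

Let $\Phi_1(f)=\sup_{t,t'}|f(t)-f(t')|$. Let $\Phi_2(f)$ be the minimum, over unit vectors $a$, of the standard deviation of $a^Tf(t)$ for uniform $t$. Both functionals are Lipschitz in the supremum norm. The limit field vanishes at $0$, and its values at $p-1$ distinct nonzero points are almost surely linearly independent. So $\Phi_2>0$ almost surely in the limit.

Hence there is a constant $b$ such that $\mathbb P\{\Phi_1(Z_I)\le b,\ \Phi_2(Z_I)\ge2/b\}\ge3/4$ for large $n$. Choose a Lipschitz functional $\Psi$ with
$$1\{\Phi_1\le b,\ \Phi_2\ge2/b\}\le\Psi\le1\{\Phi_1\le2b,\ \Phi_2\ge1/b\}.$$
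For large $A$, every cell with $\Psi(Z_I)>0$ is informative.

Fix a quadrat, which has $m=s^{-2}\ge n^\nu$ cells. The average $\bar\Psi=m^{-1}\sum_I\Psi(Z_I)$ has mean at least $3/4$. It is $C$-Lipschitz in the norm $m^{-1}\sum_I\sup|Z_I|$.

The second derivatives of the covariance of $Z$ are $O(|u|^{2\nu-2})$. For cells at distance $jh$, the covariances between $Z_I(t)$ and $Z_{I'}(t')$ are therefore $O\{(1+j)^{2\nu-2}\}$, uniformly in $t,t'$. So every linear functional of dual norm at most one has variance at most
$$Cm^{-1}\sum_{0\le j\le2\sqrt m}(1+j)^{2\nu-1}\le Cm^{\nu-1}.$$

We now use Gaussian concentration (Ledoux, 2001): a $1$-Lipschitz function of a Gaussian vector falls $t$ below its mean with probability at most $e^{-t^2/(2\sigma^2)}$, where $\sigma^2$ is the largest variance of a linear functional of dual norm one. It gives $\mathbb P(\bar\Psi<1/2)\le\exp(-cm^{1-\nu})$. A union bound over the $O(n^2)$ quadrats shows that, with probability tending to one, at least half the cells of every quadrat are informative.

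*Assumption 4.* On each dyadic square of side $2^{-j}h$, let $x^{(j)}$ equal the value of $x_1$ at the lower left corner. For $j\ge1$ put $d_j=x^{(j)}-x^{(j-1)}$. Its values are centered Gaussian with standard deviation at most $Cs2^{-j\nu}$. Define
$$\tilde x=x^{(0)}+\sum_{j\ge1}d_j1\{|d_j|>s2^{-j\nu/2}\}.$$
Since $x^{(j)}\to x_1$ uniformly on $D$ and the omitted terms are uniformly summable, this series converges uniformly and $|x_1-\tilde x|\le Cs$.

At most $Cn^24^j/h^2$ squares of side $2^{-j}h$ meet $D$. Thus $E\,\mathrm{TV}(x^{(0)};D)\le Cn^2s/h$. By the Gaussian tail bound, the $j$-th summand has expected total variation at most $Cn^2(s/h)2^j\exp(-c2^{j\nu})$. Summing and using lower semicontinuity of the total variation gives $E\,\mathrm{TV}(\tilde x;D)\le C|D|/r$. Markov's inequality finishes the proof. ∎

**Proof of Corollary 1.** In the short-range design take $r=h$, and take $A$ large. Assumption 4 holds with $\tilde x=0$. Assumption 3 holds for large $h$, because the covariance over a square dominates the average of the covariances over its subsquares. In the long-range design use Lemma 5 at each of the finitely many choices of $h$ below. In both designs,
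$$\tau\asymp(h/n)^{1-\nu}.$$

For $q<\infty$, take $h$ of order $n^{(1-\nu)/(q+1-\nu)}$, so that $\tau\asymp h^{-q}$. Theorem 1(a) gives the upper bound. With a small enough constant in $h$ we have $\tau\le c_0h^{-q}$, and Theorem 2(a) gives the lower bound. Since $|D|\asymp n^2$, this is the stated rate.

For Poisson processes, take $h$ of order $\sqrt{\log n}$, so that $L\asymp\log n$. With a large constant in $h$, Theorem 1(c) applies. With a small constant, Theorem 2(b) applies. Both give the order $(\sqrt{\log n}/n)^{1-\nu}$. Taking $h$ to be a large multiple of $\log n$ in Theorem 1(b) gives $(\log n/n)^{1-\nu}$ for the fused lasso. ∎

Finally, we verify the claim about mixing made after Corollary 1. Let $0<\zeta<(1-\nu)/q$. Since $r\le2n$, Theorem 2(c) applies when $h$ is a small multiple of $n^{(1-\nu-q\zeta)/(q+1-\nu)}$. For the mixing exponent $\epsilon=2+2\zeta$, it gives a lower bound of order
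$$|D|^{-\frac{q(1-\nu)(1+\zeta)}{2(q+1-\nu)}}.$$
As $\zeta\downarrow0$, this exponent tends to the one in Corollary 1.
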